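\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\title{\large A Golden-Ratio Threshold for $k$-submodular Maximization\\ with a Hidden Modular Part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Yu and K\"u\c{c}\"ukyavuz write any $k$-submodular function as $f=f^*+\xi$, where $f^*$ is monotone and $\xi$ is the modular function formed by the smallest marginal returns. For $k\ge2$, computing $\xi$ takes exponentially many evaluations of $f$. We ask whether an algorithm can profit from this modular part without knowing it. We give a polynomial-time algorithm that, under any matroid constraint, finds a solution of expected value at least
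\[\xi(\bO)+\frac{5-\sqrt5}{10}\,f^*(\bO)\]
for every feasible $\bO$, up to an arbitrarily small error. No larger constant holds for all $k$, even without constraints, whereas $1/2$ is attainable when $\xi$ is supplied. More generally, suppose that $\xi$ accounts for a fraction $\theta$ of the optimal value, and let $\varphi$ be the golden ratio. The best approximation ratio valid for all $k$ is $\frac12+\frac{\varphi^2}{2\sqrt5}\theta^2$ for $\theta\le1/\varphi$, and $\theta+\frac{5-\sqrt5}{10}(1-\theta)$ for $\theta\ge1/\varphi$. This holds for monotone functions under a matroid constraint and for arbitrary functions without constraints. For each fixed $k\ge2$, the best ratio for unconstrained monotone maximization exceeds the known threshold $k/(2k-1)$ by a term of exact order $\theta^{(2k-1)/(k-1)}$.
\end{abstract}

\section{Introduction}
\label{sect:intro}
Separating a submodular function into a monotone part and a modular part is a basic step in submodular maximization. If $f$ is submodular on $N$, the smallest marginal return of an element $i$ is $\xi_i=f(N)-f(N\setminus\{i\})$, and $f^*=f-\xi$ is monotone. The numbers $\xi_i$ are coefficients in the submodular inequalities of Nemhauser and Wolsey \cite{NW}. They also drive the algorithm of Sviridenko, Vondr\'ak and Ward \cite{SVW}, which essentially attains $\xi(O)+(1-1/e)f^*(O)$ for every independent set $O$ of a matroid. Thus the modular part is collected in full, and only the remainder is subject to an approximation loss.

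A $k$-submodular function \cite{HK} evaluates assignments in which each element receives at most one of $k$ labels. Ward and \v{Z}ivn\'y \cite{WZ} characterize these functions through their marginal returns. For unconstrained maximization, Iwata, Tanigawa and Yoshida \cite{ITY} give the ratio $1/2$ in general and $k/(2k-1)$ for monotone functions. Chen \cite{Chen} proves that the latter is optimal for every $k\geq2$, and Aggarwal \cite{Agg} extends it to non-monotone functions when $k\ge5$. Under a matroid constraint, Sakaue \cite{Sak} obtains $1/2$ for monotone functions. For non-monotone functions, recent work \cite{CCG,Agg,WWY} has raised the ratio to $0.48$. Matsuoka and Ohsaka \cite{MO} analyze greedy algorithms under bounded curvature, an assumption that provides an explicit lower bound on every marginal return.

Yu and K\"u\c{c}\"ukyavuz \cite{YK} extend the decomposition $f=f^*+\xi$ to $k$-submodular functions and use it in an exact cutting plane method. Their coefficient $\xi_i^q$ is the smallest marginal return of giving label $q$ to element $i$. It is a minimum over the $k^{n-1}$ labelings of the other elements. They note that it may be hard to compute, and they replace it by a lower bound. This suffices for the validity of their cuts, but a computable lower bound can be far from $\xi$ (Remark \ref{rem:hidden}). This suggests a question that does not arise for $k=1$:
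\begin{quote}
\emph{Can an algorithm collect the modular part of a $k$-submodular function without being able to compute it? If so, how much of the remainder can it collect as well?}
\end{quote}
To the best of our knowledge, this question has not been studied. Before stating our answer, we describe what $\xi$ measures in an application.

\subsection{Multi-type sensor placement}
Suppose that each of $n$ locations can hold one of $k$ types of sensors, and that a plan is evaluated by the joint entropy of its readings \cite{OY,YK}. Then $\xi_i^q$ is the conditional entropy of the type-$q$ reading at location $i$, given the deployment at the other locations that predicts this reading best. It is the information that this sensor contributes to every plan containing it. Computing it is itself a sensor placement problem. When the readings have substantial local components, $\xi$ can account for much of the optimal value, and one would like a guarantee that reflects this.

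\subsection{Our contributions}
Throughout, we write
\[\varphi=\frac{1+\sqrt5}{2},\qquad \alpha=\frac{1}{\varphi\sqrt5}=\frac{1}{1+\varphi^2}=\frac{5-\sqrt5}{10}\approx0.2764 .\]
We first show that the modular part can be collected in full. For any $k$-submodular function and any matroid, a polynomial-time algorithm attains $\xi(\bO)+\alpha f^*(\bO)$, up to an arbitrarily small error (Theorem \ref{thm:matroid}). The algorithm never estimates $\xi$.

Next, suppose that an optimal solution $\bO$ satisfies $\xi(\bO)\ge\theta f(\bO)$. We obtain the approximation ratio
\begin{equation}\label{eq:Phi}
\Phi(\theta)=\begin{cases}\dfrac12+\dfrac{\varphi^2}{2\sqrt5}\,\theta^2,&0\le\theta\le1/\varphi,\\[2mm] \theta+\alpha(1-\theta),&1/\varphi\le\theta\le1,\end{cases}
\end{equation}
for monotone functions under a matroid constraint, and for all functions without constraints (Theorems \ref{thm:matroid} and \ref{thm:free}). In the unconstrained monotone case, a refinement for fixed $k$ exceeds $k/(2k-1)$ for every $\theta>0$.

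Finally, we prove an exponential query lower bound for every $k\geq2$ (Theorem \ref{thm:hard}). It shows that the constant $\alpha$ and the entire curve $\Phi$ are optimal among guarantees that hold for all $k$. An algorithm that is given $\xi$ attains the ratio $(1+\theta)/2$, so there is a provable price for not knowing $\xi$. For fixed $k$, our upper and lower bounds differ by $O(1/k)$, and we do not close this gap.

The algorithm seeks a stationary point of a non-oblivious potential, a technique used for submodular maximization in \cite{FW,SVW,ZDC}. The lower bound uses a hidden partition as in \cite{FMV,ITY,Chen}, and it reduces to Chen's construction as $\theta\to0$. The new ingredients are a sharp inequality for separately concave functions on a triangle, and the functions that show it to be sharp.

\subsection{Outline}
Section \ref{sect:prelim} collects definitions and known results. Section \ref{sect:prop} proves the inequality on the triangle and transfers it to $k$-submodular functions. Section \ref{sect:alg} presents the algorithms, and Section \ref{sect:hard} proves the lower bound. Section \ref{sect:conc} lists the questions that remain.

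\section{Preliminaries}
\label{sect:prelim}
Let $N=\{1,\dots,n\}$ and $k\ge2$. A \emph{$k$-set} $\bS=(S_1,\dots,S_k)$ is a tuple of pairwise disjoint subsets of $N$, and $(k+1)^N$ is the collection of all $k$-sets. An element of $S_q$ has \emph{label} $q$. The \emph{support} of $\bS$ is $\bigcup_qS_q$, its size is $|\bS|$, and $\bS$ is a \emph{partition} if $|\bS|=n$. We write $\bX\preceq\bY$ if $X_q\subseteq Y_q$ for all $q$. For an element $i$ that is unlabeled in $\bS$, let $\rho_{q,i}(\bS)$ be the change in $f$ when $i$ receives label $q$. We always assume $f(\emptyset)=0$. A vector $y\in\mathbb R^k$ is \emph{pairwise monotone} if $y_q+y_{q'}\ge0$ whenever $q\ne q'$. The following characterization can serve as the definition of $k$-submodularity.

\begin{lemma}[\cite{WZ}]\label{lem:WZ}
A function $f:(k+1)^N\to\mathbb R$ is $k$-submodular if and only if
\begin{itemize}
\item[(C1)] $\rho_{q,i}(\bX)\ge\rho_{q,i}(\bY)$ for all $q$, whenever $\bX\preceq\bY$ and $i$ is unlabeled in $\bY$, and
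\item[(C2)] $(\rho_{q,i}(\bX))_{q=1}^k$ is pairwise monotone whenever $i$ is unlabeled in $\bX$.
\end{itemize}
\end{lemma}

The function is \emph{monotone} if all marginal returns are non-negative. Following \cite{YK}, define
\[\xi_i^q=\min\{\rho_{q,i}(\bS):\bS\text{ has support }N\setminus\{i\}\},\qquad \xi(\bS)=\sum_{q=1}^k\sum_{i\in S_q}\xi_i^q,\qquad f^*=f-\xi .\]
By (C1), every marginal return $\rho_{q,i}(\bS)$ is at least $\xi_i^q$. Hence $f^*$ is monotone and $k$-submodular \cite[Lemma 3.2]{YK}, and $\xi$ is the largest modular function whose removal leaves a monotone function.

\begin{remark}\label{rem:hidden}
Let $f(\bS)=|\bS|$, so that $\xi_i^q=1$ for all $i$ and $q$. Lowering the value of a single partition $\bY$ to $n-2$ preserves (C1) and (C2), and it makes $\xi_i^q=-1$ for all $i\in Y_q$. After fewer than $k^{n-1}$ evaluations of $f$, every pair $(i,q)$ occurs in some unevaluated partition. At that point, no lower bound on any $\xi_i^q$ above $-1$ can be certified.
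\end{remark}

We consider the problem of maximizing $f$ over the $k$-sets whose support is independent in a matroid $\mathcal M$ on $N$. The unconstrained problem corresponds to the free matroid. We assume that $\mathcal M$ has no loops, that $f$ and $\mathcal M$ are given by oracles, and that operations on real numbers have unit cost. Let $\OPT$ be the optimal value and let $M=\max_{i,q}\rho_{q,i}(\emptyset)$. Then $0\le M\le\OPT$. By (C1) and (C2), all marginal returns lie in $[-M,M]$.

\begin{definition}
For $\theta\in[0,1]$, an instance has \emph{modular share at least $\theta$} if some optimal solution $\bO$ satisfies $\xi(\bO)\ge\theta f(\bO)$.
\end{definition}

All of our ratios belong to one family. For $1/2\le\kappa\le1$, $0<a<1/(1+\kappa)$ and $\theta\in[0,1]$, let
\begin{equation}\label{eq:family}
\Phi_{\kappa,a}(\theta)=\max_{0\le\sigma\le1}\left\{\frac{1-\sigma^{1+\kappa}}{1+\kappa}+a\sigma^{1+\kappa}+(1-a)\sigma\theta\right\}.
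\end{equation}
The maximand is concave and $1$-Lipschitz in $\sigma$. With $b=1-\kappa a/(1-a)$, the maximizer is $\sigma=\min\{1,(\theta/b)^{1/\kappa}\}$. Therefore,
\begin{equation}\label{eq:closed}
\Phi_{\kappa,a}(\theta)=\begin{cases}\dfrac1{1+\kappa}+\dfrac{\kappa(1-a)}{(1+\kappa)\,b^{1/\kappa}}\,\theta^{1+1/\kappa},&\theta\le b,\\[2mm]\theta+a(1-\theta),&\theta\ge b.\end{cases}
\end{equation}
In particular, $\Phi=\Phi_{1,\alpha}$.

Let $\Delta=\{x\in\mathbb R_+^{kn}:\sum_qx_i^q\le1\text{ for all }i\in N\}$. For $x\in\Delta$, let $\mathbf R(x)$ be the random $k$-set in which each $i$ independently receives label $q$ with probability $x_i^q$. The \emph{multilinear extension} \cite{ZHW} is the polynomial $F(x)=\E f(\mathbf R(x))$. Its partial derivative in $x_i^q$ is $\E\rho_{q,i}(\mathbf R_{-i}(x))$, where $\mathbf R_{-i}$ is $\mathbf R$ with $i$ removed. Consequently, on $\Delta$,
\begin{equation}\label{eq:F}
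\xi_i^q\le\frac{\partial F}{\partial x_i^q}\le M,\qquad -2M\le\frac{\partial^2F}{\partial x_i^q\,\partial x_j^{p}}\le0 .
\end{equation}
Let $P$ be the set of $x\in\Delta$ such that $(\sum_qx_i^q)_{i\in N}$ lies in the independence polytope of $\mathcal M$. A linear function is maximized over $P$ by giving each element its best label and running the matroid greedy algorithm.

\begin{lemma}[\cite{CCPV,CVZ,ZHW}]\label{lem:round}
Given $x\in P$, one can find in randomized polynomial time a feasible $\bS$ with $\E f(\bS)\ge F(x)$.
\end{lemma}

To see this, put $z_i=\sum_qx_i^q$ and draw a label for each $i$ with probabilities $x_i^q/z_i$ (arbitrarily if $z_i=0$). With these labels fixed, $f$ is a submodular function of the support. Randomized pipage rounding turns $z$ into an independent set without decreasing, in expectation, the multilinear extension of any submodular function.

\section{New Properties of the Multilinear Extension}
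\label{sect:prop}
We compare a point $x\in\Delta$ with the incidence vector $o$ of an unknown $k$-set through the function $H(u,v)=F(uo+vx)$ on the triangle
\[\T=\{(u,v)\in\mathbb R_+^2:u+v\le1\}.\]
An algorithm can inspect only the side $u=0$, and the modular part enters only through the bound $H_u\ge\xi(\bO)$. Subscripts denote partial derivatives. We call a function $H$ on $\T$ \emph{admissible} if it is continuously differentiable, is concave in each variable separately, and satisfies $H(0,0)=0$.

For $\sigma\in[0,1]$ and $s\in(0,1]$, define the weights
\begin{equation}\label{eq:w}
w_\sigma(1-s)=\begin{cases}1-\dfrac{1+\ln(s/\sigma)}{\sqrt5},&s\le\sigma,\\[2mm]\dfrac12+\dfrac{\sigma^2}{2\sqrt5\,s^2},&s>\sigma.\end{cases}
\end{equation}
Both branches are positive, and the second is at most $1$. Over $0<s\le\sigma$, the first branch has integral $\sigma$ and its square has integral $6\sigma/5$. Hence
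\begin{equation}\label{eq:wint}
\int_0^1w_\sigma\le1,\qquad\int_0^1w_\sigma^2\le2 .
\end{equation}

\begin{lemma}\label{lem:core}
Let $H$ be admissible, and suppose $H_u\ge\lambda$ on $\T$ for some $\lambda\in\mathbb R$. Then
\[H(0,1)+\int_0^1w_1(t)\,[H_u(0,t)-H_v(0,t)]\,dt\ \ge\ \alpha H(1,0)+(1-\alpha)\lambda .\]
\end{lemma}
\begin{proof}
Replacing $H$ by $H-\lambda(u+v)$ and $\lambda$ by $0$ lowers both sides by $\lambda$, so we may assume $\lambda=0$. For $s\in(0,1]$, consider the values of $H$ at three moving points:
\[\Gamma(s)=H(0,1-s),\qquad C(s)=H(s/\varphi,1-s),\qquad B(s)=H(s/\varphi,1-s/\varphi).\]
Put $A=C-\Gamma$ and $D=C-B$. Also put $Y(s)=H_u(0,1-s)$ and $\gamma(s)=H_v(0,1-s)=-\Gamma'(s)$.

The first two points are at horizontal distance $s/\varphi$. The last two are at vertical distance $s-s/\varphi=s/\varphi^2$. Concavity in each variable gives
\begin{align}
H_u(s/\varphi,1-s)&\le\varphi A/s\le Y,\label{eq:horiz}\\
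H_v(s/\varphi,1-s/\varphi)&\le-\varphi^2D/s\le H_v(s/\varphi,1-s).\label{eq:vert}
\end{align}
We have $C'=H_u/\varphi-H_v$ at the second point and $B'=(H_u-H_v)/\varphi$ at the third. By \eqref{eq:horiz}, \eqref{eq:vert} and $H_u\ge0$,
\begin{equation}\label{eq:ode}
C'\le\frac{A+\varphi^2D}{s},\qquad B'\ge\frac{\varphi D}{s}.
\end{equation}
Let $L=-\ln s\ge0$, and define
\[\Lambda=(1-L)A+\varphi^2LD=(1+\varphi L)C-\varphi^2LB-(1-L)\Gamma,\]
where the second equality uses $\varphi^2=\varphi+1$. Then
\begin{subequations}
\begin{align}
\Lambda'&=(1+\varphi L)C'-\varphi^2LB'+(1-L)\gamma+\frac{A-\varphi^2D}{s}\\
&\le\frac{(2+\varphi L)A}{s}+(1-L)\gamma\label{eq:cancel}\\
&\le(\sqrt5-1+L)Y+(1-L)\gamma\label{eq:useY}\\
&=\sqrt5\,\big[\gamma+w_1(1-s)(Y-\gamma)\big].
\end{align}
\end{subequations}
Inequality \eqref{eq:cancel} follows from \eqref{eq:ode}, because all terms in $D$ cancel. Inequality \eqref{eq:useY} follows from \eqref{eq:horiz} and $2/\varphi=\sqrt5-1$.

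Since $A$ and $D$ are $O(s)$, we have $\Lambda(s)\to0$ as $s\to0$. At the other end, $\Lambda(1)=H(1/\varphi,0)\ge H(1,0)/\varphi$ by concavity. Integrating over $(0,1]$ and using $\int_0^1\gamma=H(0,1)$ proves the lemma.
\end{proof}

When $H$ is non-decreasing in $v$, we can trade part of the coefficient of $\lambda$ for a larger coefficient of $H(1,0)$.

\begin{lemma}\label{lem:outer}
Let $H$ be admissible with $H_u\ge\lambda$ and $H_v\ge0$ on $\T$. For every $\sigma\in[0,1]$,
\[H(0,1)+\int_0^1w_\sigma(t)\,[H_u(0,t)-H_v(0,t)]\,dt\ \ge\ \Big(\frac{1-\sigma^2}{2}+\alpha\sigma^2\Big)H(1,0)+(1-\alpha)\sigma\lambda .\]
\end{lemma}
\begin{proof}
Keep the notation $Y$ and $\gamma$, and let $I(s)=\gamma+w_\sigma(1-s)(Y-\gamma)$. The left-hand side equals $\int_0^1I$. Put $J(s)=H(s,1-s)-H(0,1-s)$.

For $\sigma>0$, the function $H(\sigma u,1-\sigma+\sigma v)-H(0,1-\sigma)$ is admissible, and its derivative in $u$ is at least $\sigma\lambda$. Lemma \ref{lem:core} gives
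\begin{equation}\label{eq:inner}
\int_0^\sigma I\ge\alpha J(\sigma)+(1-\alpha)\sigma\lambda .
\end{equation}
This also holds for $\sigma=0$, since $J(0)=0$.

For $s>\sigma$, concavity in $u$ gives $H_u(s,1-s)\le J/s\le Y$. Since $H_v\ge0$, it follows that $J'\le J/s+\gamma$. Let
\[\mu(s)=1-w_\sigma(1-s)=\frac12-\Big(\frac12-\alpha\Big)\frac{\sigma^2}{s^2}.\]
Then $\mu>0$ and $s\mu'=1-2\mu\ge0$. Therefore,
\[(\mu J)'\le(s\mu'+\mu)\frac Js+\mu\gamma\le(1-\mu)Y+\mu\gamma=I .\]
Integrating over $(\sigma,1]$ yields $\int_\sigma^1I\ge\big(\frac{1-\sigma^2}{2}+\alpha\sigma^2\big)H(1,0)-\alpha J(\sigma)$. Adding \eqref{eq:inner} completes the proof.
\end{proof}

We now return to $k$-submodular functions. Define the potential and its gradient by
\[\Psi_\sigma(x)=\int_0^1w_\sigma(t)\frac{F(tx)}{t}\,dt,\qquad W_\sigma(x)=\nabla\Psi_\sigma(x)=\int_0^1w_\sigma(t)\nabla F(tx)\,dt .\]

\begin{proposition}\label{prop:linear}
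Let $f$ be $k$-submodular and $\sigma\in[0,1]$. Suppose that $\sigma=1$ or that $f$ is monotone. For every $x\in\Delta$ and every $k$-set $\bO$ with incidence vector $o$,
\[F(x)+W_\sigma(x)\cdot(o-x)\ \ge\ \Big(\frac{1-\sigma^2}{2}+\alpha\sigma^2\Big)f(\bO)+(1-\alpha)\sigma\,\xi(\bO).\]
\end{proposition}
\begin{proof}
Let $H(u,v)=F(uo+vx)$, and note that $uo+vx\in\Delta$ for $(u,v)\in\T$. Since $o,x\ge0$, the bounds \eqref{eq:F} show that $H$ is admissible and that $H_u\ge\xi(\bO)$. If $f$ is monotone, then $H_v\ge0$ as well. Moreover, $H(0,1)=F(x)$, $H(1,0)=f(\bO)$, and $H_u(0,t)-H_v(0,t)=\nabla F(tx)\cdot(o-x)$. The claim follows from Lemmas \ref{lem:core} and \ref{lem:outer}.
\end{proof}

\section{Algorithms for $k$-submodular Maximization}
\label{sect:alg}
The vector $W_\sigma(x)$ can be estimated by sampling, and it involves neither $\xi$ nor $\bO$. By Proposition \ref{prop:linear}, it suffices to find an approximately stationary point of $\Psi_\sigma$.

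\subsection{Matroid constraints}
We apply the standard Frank--Wolfe method.

\medskip
\noindent\textbf{Algorithm 1.} The input is $\sigma\in[0,1]$ and $\epsilon\in(0,1)$.
\begin{enumerate}
\item Set $\delta=\epsilon/(12n^2)$, $K=\lceil3n/(\delta\epsilon)\rceil$ and $x^{(0)}=0$.
\item For $j=0,\dots,K-1$, do the following.
\begin{enumerate}
\item Let $\widehat W_j$ be the average of $\lceil18(kn/\epsilon)^2\rceil$ independent samples of the vector with entries $w_\sigma(t)\rho_{q,i}(\mathbf R_{-i}(tx^{(j)}))$, where $t$ is uniform on $(0,1)$.
\item Let $z^{(j)}$ maximize $\widehat W_j\cdot z$ over $P$, and set $x^{(j+1)}=x^{(j)}+\delta(z^{(j)}-x^{(j)})$.
\end{enumerate}
\item Choose $j\in\{0,\dots,K-1\}$ uniformly, and round $x^{(j)}$ using Lemma \ref{lem:round}.
\end{enumerate}

\begin{proposition}\label{prop:FW}
Suppose that $\sigma=1$ or that $f$ is monotone. For every feasible $\bO$, the output $\bS$ of Algorithm 1 satisfies
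\[\E f(\bS)\ge\Big(\frac{1-\sigma^2}{2}+\alpha\sigma^2\Big)f(\bO)+(1-\alpha)\sigma\,\xi(\bO)-\epsilon M .\]
\end{proposition}
\begin{proof}
Write $W_j=W_\sigma(x^{(j)})$. By \eqref{eq:F} and \eqref{eq:wint}, we have $\Psi_\sigma\le nM$ on $\Delta$, and the second partial derivatives of $\Psi_\sigma$ have absolute value at most $2M$. Since $\|z^{(j)}-x^{(j)}\|_1\le2n$,
\[\Psi_\sigma(x^{(j+1)})-\Psi_\sigma(x^{(j)})\ge\delta\,W_j\cdot(z^{(j)}-x^{(j)})-4n^2M\delta^2 .\]
Summing over $j$ and using $\Psi_\sigma(0)=0$ gives
\[\frac1K\sum_jW_j\cdot(z^{(j)}-x^{(j)})\le\frac{nM}{\delta K}+4n^2M\delta\le\frac{2\epsilon M}{3}.\]
Each sample in Step 2(a) is unbiased, and each of its entries has second moment at most $2M^2$ by \eqref{eq:wint}. Hence $\E\|\widehat W_j-W_j\|_1\le\epsilon M/3$. The choice of $z^{(j)}$ and the bound $\|o-z^{(j)}\|_\infty\le1$ imply $W_j\cdot(o-z^{(j)})\le\|\widehat W_j-W_j\|_1$.

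The index chosen in Step 3 therefore satisfies $\E[W_j\cdot(o-x^{(j)})]\le\epsilon M$. Proposition \ref{prop:linear} and Lemma \ref{lem:round} complete the proof.
\end{proof}

\begin{theorem}\label{thm:matroid}
Consider $k$-submodular maximization under a matroid constraint, and let $\epsilon>0$. There are randomized algorithms, running in time polynomial in $n$, $k$ and $1/\epsilon$, with the following guarantees.
\begin{itemize}
\item[(a)] For every $f$ and every feasible $\bO$,
\[\E f(\bS)\ge\xi(\bO)+\alpha f^*(\bO)-\epsilon\,\OPT .\]
\item[(b)] For every monotone $f$ with modular share at least $\theta$, we have $\E f(\bS)\ge(\Phi(\theta)-\epsilon)\OPT$.
\end{itemize}
Neither algorithm is given $\xi$ or $\theta$.
\end{theorem}
\begin{proof}
Part (a) is Proposition \ref{prop:FW} with $\sigma=1$. For (b), run Algorithm 1 with accuracy $\epsilon/2$ for each $\sigma$ in a grid of mesh at most $\epsilon/2$, and keep the best output. The claim follows because the maximand in \eqref{eq:family} is $1$-Lipschitz.
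\end{proof}

For non-monotone functions, part (a) gives the ratio $\theta+\alpha(1-\theta)$. This exceeds the ratio $0.48$ of \cite{WWY} once $\theta\ge0.29$.

\begin{remark}\label{rem:known}
For comparison, suppose that $\xi$ is supplied. Then one can treat the modular part separately, as in \cite{SVW}. Apply Proposition \ref{prop:linear} to $f^*$ with $\sigma=0$, and add $\xi(\bO)$ to both sides. Since $w_0=1/2$, we obtain
\[F(x)+\big(W_0(x)+\tfrac12\xi\big)\cdot(o-x)\ge\xi(\bO)+\tfrac12f^*(\bO).\]
The potential $\Psi_0(x)+\frac12\xi\cdot x$ obeys the bounds used in Proposition \ref{prop:FW}. Running Algorithm 1 on it gives Theorem \ref{thm:matroid}(a) with $1/2$ in place of $\alpha$, and hence the ratio $(1+\theta)/2-\epsilon$.
\end{remark}

\subsection{The unconstrained problem}
Without constraints, we can remove the monotonicity assumption from Theorem \ref{thm:matroid}(b), and we can improve the ratio when $f$ is monotone. We label a random part of the ground set one element at a time, and we apply Algorithm 1 to the rest. The analysis of the first stage uses the hybrid solutions of \cite{WZ,ITY}.

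The next lemma gives the labeling rule. It is a weighted variant of the rules in \cite{ITY}, and its first case uses only the two best labels, as in \cite{CCG}. The index $0$ stands for ``unlabeled'', and we set $y_0=\hat y_0=0$.

\begin{lemma}\label{lem:rule}
Let $\mu>0$ and $d\ge0$, and let $y\in\mathbb R^k$ be pairwise monotone. One can compute in polynomial time a distribution $p$ on $\{1,\dots,k\}$ such that
\begin{equation}\label{eq:rule}
\mu(\hat y_\ell-p\cdot\hat y)+d\,y_\ell\le(\kappa\mu+d)\,p\cdot y\qquad\text{for all }\ell\in\{0,\dots,k\},
\end{equation}
in each of the following cases:
\begin{itemize}
\item[(i)] $\kappa=1$, and \eqref{eq:rule} is required for all pairwise monotone $\hat y\le y$;
\item[(ii)] $\kappa=1-1/k$, $y\ge0$, and \eqref{eq:rule} is required for all $0\le\hat y\le y$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Sort the labels so that $y_1\ge y_2\ge\dots\ge y_k$, and note that $y_1\ge0$. If $y_2\le0$, take $p_1=1$. Then \eqref{eq:rule} is immediate for $\ell=1$. For $\ell\ne1$, its left-hand side is non-positive, because $\hat y_\ell\le y_\ell\le0$ and $-\hat y_1\le\hat y_2\le0$.

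If $y_2>0$, take
\[p_2=\frac{\mu y_1}{2\mu y_1+(\mu+d)(y_1-y_2)},\qquad p_1=1-p_2 .\]
Then $p_1\ge p_2$ and
\begin{equation}\label{eq:balance}
\mu(p_1-p_2)y_1=(\mu+d)p_2(y_1-y_2).
\end{equation}
For $\ell=1$, we have $\hat y_1-p\cdot\hat y=p_2(\hat y_1-\hat y_2)\le2p_2y_1$. Equation \eqref{eq:balance} gives $(2\mu p_2+d)y_1=(\mu+d)\,p\cdot y$, so \eqref{eq:rule} holds. For $\ell\ne1$, we have $\hat y_\ell\le y_\ell\le y_2$ and
\[-p\cdot\hat y\le-(p_1-p_2)\hat y_1\le(p_1-p_2)y_2 .\]
The left-hand side of \eqref{eq:rule} is thus at most $(2\mu p_1+d)y_2$. Finally,
\[(\mu+d)\,p\cdot y-(2\mu p_1+d)y_2=(\mu+d)p_1(y_1-y_2)-\mu(p_1-p_2)y_2\ge0\]
by \eqref{eq:balance}, since $p_1\ge p_2$ and $y_2\le y_1$.

(ii) The cases $y=0$ and $\ell=0$ are trivial. Let $\beta=1+d/\mu$. Since $\hat y_\ell-p\cdot\hat y\le(1-p_\ell)y_\ell$, it suffices to achieve
\[y_\ell(\beta-p_\ell)\le(\beta-1/k)\,p\cdot y\qquad\text{for }\ell=1,\dots,k.\]
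Set $p_q=\max\{0,\beta-\nu/y_q\}$ if $y_q>0$, and $p_q=0$ otherwise. Here $\nu\ge0$ is chosen so that $\sum_qp_q=1$. Such a value exists by continuity and can be found by sorting. Then $y_q(\beta-p_q)\le\nu$ for every $q$, with equality when $p_q>0$. If $\nu=0$, we are done. Otherwise, Jensen's inequality gives
\[p\cdot y=\nu\sum_{q=1}^k\frac{p_q}{\beta-p_q}\ge\frac{\nu}{\beta-1/k}.\qedhere\]
\end{proof}

\noindent\textbf{Algorithm 2.} The input is $r\in\{1,\dots,n\}$, $\epsilon\in(0,1)$ and $\kappa$. We take $\kappa=1$ in general, and $\kappa=1-1/k$ if $f$ is known to be monotone.
\begin{enumerate}
\item Set $\mu_r=\alpha$, and $\mu_j=\mu_{j-1}+\big(1-(1+\kappa)\mu_{j-1}\big)/j$ for $r<j\le n$. Start with $\bS$ empty.
\item For $j=n,n-1,\dots,r+1$, choose $i$ uniformly among the $j$ unlabeled elements. Draw its label from the distribution of Lemma \ref{lem:rule} with $y_q=\rho_{q,i}(\bS)$, $\mu=\mu_{j-1}$ and $d=1-(1+\kappa)\mu_{j-1}$.
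\item Apply Algorithm 1 with $\sigma=1$ to the function $f(\bS\cup\cdot)-f(\bS)$ on the remaining $r$ elements, and add its output to $\bS$.
\end{enumerate}

\begin{theorem}\label{thm:free}
Consider unconstrained instances with modular share at least $\theta$, and let $\epsilon>0$. A randomized algorithm, running in time polynomial in $n$, $k$ and $1/\epsilon$, attains the ratio $\Phi(\theta)-\epsilon$ for every $k$-submodular function. For monotone functions, the ratio $\Phi_{1-1/k,\alpha}(\theta)-\epsilon$ is attainable. Neither $\xi$ nor $\theta$ is given to the algorithm.
\end{theorem}
\begin{proof}
We first analyze Algorithm 2. Since $r\ge1$ and $1+\kappa\le2$, its recursion and Bernoulli's inequality give
\begin{equation}\label{eq:mu}
0\le1-(1+\kappa)\mu_j=\big(1-(1+\kappa)\alpha\big)\prod_{h=r+1}^j\Big(1-\frac{1+\kappa}{h}\Big)\le\big(1-(1+\kappa)\alpha\big)\Big(\frac rj\Big)^{1+\kappa}.
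\end{equation}
In particular, $\mu\geq\alpha$ and $d\ge0$ in Step 2.

Fix an optimal $\bO$ with $\xi(\bO)\ge\theta f(\bO)$, and let $\ell(i)\in\{0,\dots,k\}$ be the label of $i$ in $\bO$. We set $\rho_{0,i}=\xi_i^0=0$. When the set $R$ of unlabeled elements has size $j$, let $\bO_{\bS}$ agree with $\bS$ outside $R$ and with $\bO$ on $R$. Define
\[D=f(\bO_{\bS})-f(\bS),\qquad Z_j=f(\bS)+\mu_jD .\]
By (C1), $D\le\sum_{i\in R}\rho_{\ell(i),i}(\bS)$.

Suppose that Step 2 chooses $i$, and let $\hat y$ be the vector of marginal returns of $i$ at $\bO_{\bS}$ with $i$ removed. Then $\hat y\le y$ by (C1), and $\hat y$ is pairwise monotone by (C2). It is non-negative if $f$ is monotone. If $i$ receives label $q$, then $f(\bS)$ increases by $y_q$ and $f(\bO_{\bS})$ decreases by $\hat y_{\ell(i)}-\hat y_q$. Since $1-\mu=\kappa\mu+d$, Lemma \ref{lem:rule} gives
\begin{align*}
\E[Z_{j-1}\mid\bS,i]&=f(\bS)+\mu D+(1-\mu)\,p\cdot y-\mu(\hat y_{\ell(i)}-p\cdot\hat y)\\
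&\ge f(\bS)+\mu D+d\,\rho_{\ell(i),i}(\bS).
\end{align*}
Averaging over $i\in R$ yields $\E[Z_{j-1}\mid\bS]\ge f(\bS)+(\mu+d/j)D=Z_j$. Hence $\E Z_r\ge Z_n=\mu_nf(\bO)$.

The function in Step 3 is $k$-submodular, and its marginal returns lie in the intervals $[\xi_i^q,M]$. Apply Proposition \ref{prop:FW} to it, with the restriction of $\bO$ to $R$ as the comparison solution. Conditionally on the first stage, the final solution has expected value at least
\[Z_r+(1-\alpha)\sum_{i\in R}\xi_i^{\ell(i)}-\epsilon M .\]
At this point $R$ is a uniformly random subset of size $r$. With $\sigma=r/n$, inequality \eqref{eq:mu} therefore shows that the expected final value is at least
\[\mu_nf(\bO)+(1-\alpha)\sigma\xi(\bO)-\epsilon M\ \ge\ \Big(\frac{1-\sigma^{1+\kappa}}{1+\kappa}+\alpha\sigma^{1+\kappa}+(1-\alpha)\sigma\theta-\epsilon\Big)\OPT .\]
By adding elements whose marginal returns are all zero, we may assume $n\ge1/\epsilon$. Run Algorithm 2 for every $r$ and keep the best output. As the maximand in \eqref{eq:family} is $1$-Lipschitz, the ratio is at least $\Phi_{\kappa,\alpha}(\theta)-2\epsilon$. Halving $\epsilon$ completes the proof.
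\end{proof}

\section{A Lower Bound on the Number of Queries}
\label{sect:hard}
In this section, $k\ge2$ is fixed and $\kappa=1-1/k$. Let $m$ be the larger root of $m^2-3\kappa m+\kappa=0$, and put
\[\alpha_k=\frac1{1+m},\qquad b=1-\frac\kappa m .\]
The quadratic takes the value $1-2\kappa\le0$ at $1$. Hence $m\ge1$, with equality only for $k=2$. As $k\to\infty$, we have $m=\varphi^2-O(1/k)$ and $\alpha_k=\alpha+O(1/k)$. The number $b$ is the breakpoint of $\Phi_{\kappa,\alpha_k}$ in \eqref{eq:closed}, and it satisfies
\begin{equation}\label{eq:b}
b\ge1/k,\qquad b(m-1)=2\kappa-1 .
\end{equation}

\begin{theorem}\label{thm:hard}
Let $k\ge2$, $\theta\in(0,1)$ and $\epsilon>0$. Suppose that a randomized algorithm attains the ratio $\Phi_{1-1/k,\alpha_k}(\theta)+\epsilon$ on all unconstrained monotone instances with $n$ elements and modular share at least $\theta$. Then it makes at least $\frac\epsilon2e^{\epsilon^2n/2}-1$ value queries in the worst case.
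\end{theorem}

The hard instances depend only on the fractions $u$ and $v$ of elements that are labeled in agreement and in disagreement with a hidden partition. We first construct their continuous profile.

Let $\sigma=\min\{1,(\theta/b)^{1/\kappa}\}$ and $t_0=1-\sigma$. Define
\[\psi(t)=\begin{cases}(1-t)^\kappa,&0\le t<t_0,\\ \theta+(\sigma^\kappa-\theta)\big((1-t)/\sigma\big)^m,&t_0\le t\le1,\end{cases}\qquad G(t)=\int_0^t\psi .\]
If $t_0>0$, then $\sigma^\kappa-\theta=\kappa\sigma^\kappa/m$, so the two branches have the same value and slope at $t_0$. Thus $\psi$ is continuously differentiable, and it decreases from $\psi(0)=1$ to $\psi(1)=\theta$. It is concave on $[0,t_0]$ and convex on $[t_0,1]$. For $t_0\le t<1$,
\begin{equation}\label{eq:psi}
\psi(t)+\frac{1-t}{m}\psi'(t)=\theta,\qquad(1-t)\psi''(t)=-(m-1)\psi'(t),
\end{equation}
and the first identity extends to $t=1$. Direct integration and \eqref{eq:family} give
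\begin{equation}\label{eq:G1}
G(1)=\frac{1-\sigma^{1+\kappa}}{1+\kappa}+\sigma\theta+\alpha_k\sigma(\sigma^\kappa-\theta)=\Phi_{\kappa,\alpha_k}(\theta).
\end{equation}

\begin{lemma}\label{lem:profile}
There is a continuously differentiable function $h$ on $\T$ such that
\begin{itemize}
\item[(H1)] $h(u,v)=G(u+v)$ and $h_u=h_v$ whenever $u\le(u+v)/k$, and $h(u,0)=u$ for all $u$;
\item[(H2)] $h_u$ and $h_v$ are non-increasing in each variable;
\item[(H3)] $0\le h_v\le\theta\le h_u$ on the side $u+v=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $U(t)=t/k+b(1-t)$, which is non-increasing by \eqref{eq:b}. For $z\in[0,1]$, define
\[\tau(z)=\max\big(\{t_0\}\cup\{t\in[0,1]:U(t)\ge z\}\big),\qquad\omega(z,t)=1+\int_0^t\psi'(\min\{s,\tau(z)\})\,ds .\]
The function $\omega(z,\cdot)$ equals $\psi$ up to $\tau(z)$ and follows the tangent of $\psi$ from there on. The function $\tau$ is non-increasing and at least $t_0$. Also $\tau(t/k)\ge t$, because $U(t)\ge t/k$. For $k\ge3$, $\tau$ is continuous. For $k=2$, $\psi$ is affine on $[t_0,1]$, so $\omega(z,t)=\psi(t)$. In both cases $\omega$ is continuous.

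Write $t=v/\kappa$. The condition $u\le(u+v)/k$ is equivalent to $u\le t/k$. Define
\[h(u,v)=\begin{cases}G(u+v),&u\le t/k,\\ G(t)+\displaystyle\int_{t/k}^u\omega(z,t)\,dz,&u\ge t/k.\end{cases}\]
In the second region, $t\le u+v\le1$. On the dividing ray, $u+v=t$, so the two expressions agree. In the first region, $h_u=h_v=\psi(u+v)$. In the second, $\omega(t/k,t)=\psi(t)$ gives
\begin{equation}\label{eq:partials}
h_u=\omega(u,t),\qquad h_v=\psi(t)+\frac1\kappa\int_{t/k}^u\psi'(\min\{t,\tau(z)\})\,dz .
\end{equation}
Both expressions equal $\psi(t)$ on the ray. Hence $h$ is continuously differentiable. Since $\omega(z,0)=1$, property (H1) holds.

\emph{Proof of (H2).} By continuity, it suffices to treat each region separately, and the first region is immediate. Consider the second. Since $\psi'\le0$, formula \eqref{eq:partials} shows that $h_u$ is non-increasing in $v$ and that $h_v$ is non-increasing in $u$. Since $\psi'$ is non-decreasing on $[t_0,1]$ and $\tau\ge t_0$ is non-increasing, $h_u$ is non-increasing in $u$.

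It remains to show that $h_v$ is non-increasing in $v$. For $t\notin\{t_0,1\}$, the equation $\tau(z)=t$ has at most one solution. We may therefore differentiate \eqref{eq:partials} to obtain
\[\kappa^2h_{vv}=(2\kappa-1)\psi'(t)+\psi''(t)\,\big|\{z\in[t/k,u]:\tau(z)>t\}\big|,\]
where $|\cdot|$ is Lebesgue measure. If $t<t_0$, both terms are non-positive. If $t>t_0$, then $\tau(z)>t$ implies $z\le U(t)$, so the measure is at most $b(1-t)$. By \eqref{eq:psi} and \eqref{eq:b},
\[\kappa^2h_{vv}\le\big[(2\kappa-1)-b(m-1)\big]\psi'(t)=0 .\]

\emph{Proof of (H3).} Let $u+v=1$. In the first region, $h_u=h_v=\psi(1)=\theta$. In the second, $u=1-\kappa t$ and $u-t/k=1-t$.

We begin with $h_u$. If $t\le\tau(u)$, then $h_u=\psi(t)\ge\theta$. Otherwise, write $\tau=\tau(u)<t$. Every $t'\in(\tau,1]$ satisfies $U(t')<u$, so $U(\tau)\le u=1-\kappa t$. This rearranges to $\kappa(t-\tau)\le(1-b)(1-\tau)$, that is, $t-\tau\le(1-\tau)/m$. By \eqref{eq:psi},
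\[h_u=\psi(\tau)+(t-\tau)\psi'(\tau)\ge\psi(\tau)+\frac{1-\tau}{m}\psi'(\tau)=\theta .\]

Next we bound $h_v$. If $t<t_0$, then $h_v=\psi(t)+(1-t)\psi'(t)/\kappa=0$. If $t\ge t_0$, the integrand in \eqref{eq:partials} lies between $\psi'(t_0)$ and $\psi'(t)$. Since $\kappa\le m$, we obtain
\[h_v\le\psi(t)+\frac{1-t}{\kappa}\psi'(t)\le\theta .\]
In the other direction, convexity of $\psi$ on $[t_0,1]$ and $\kappa\le1$ give
\[h_v\ge\psi(t_0)+\Big(t-t_0+\frac{1-t}{\kappa}\Big)\psi'(t_0)\ge\psi(t_0)+\frac\sigma\kappa\psi'(t_0)=\frac m\kappa(\theta-b\sigma^\kappa)\ge0 .\qedhere\]
\end{proof}

By (H2) and (H3), we have $\theta\le h_u\le1$ and $0\le h_v\le1$ throughout $\T$. The upper bounds hold because both derivatives equal $1$ at the origin.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By \eqref{eq:G1}, the assumed ratio is $G(1)+\epsilon$, and we may suppose that it is at most $1$. Let $\eta=\epsilon/2$, and define
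\[\pi(u,v)=\big(u-\min\{u,\eta\},\ v+\min\{u,\eta\}\big),\qquad\tilde h=h\circ\pi .\]
The map $\pi$ preserves the coordinatewise order and the sum $u+v$. Since $h_u=h_v$ on the side $u=0$, we have $\nabla\tilde h=(\nabla h)\circ\pi$. Hence $\tilde h$ also satisfies (H2) and (H3).

For a partition $\bO$, let $c(\bS)=\sum_q|S_q\cap O_q|$, and set
\[f_{\bO}(\bS)=n\,\tilde h\Big(\frac{c(\bS)}{n},\frac{|\bS|-c(\bS)}{n}\Big).\]
Each marginal return of $f_{\bO}$ is an average of $\tilde h_u$ or of $\tilde h_v$ over a segment of length $1/n$. The derivative is $\tilde h_u$ when the new label agrees with $\bO$, and $\tilde h_v$ otherwise. The marginal returns are therefore non-negative and satisfy (C1). By Lemma \ref{lem:WZ}, $f_{\bO}$ is monotone and $k$-submodular. Moreover, $\xi(\bO)\ge\theta n$.

By monotonicity, the maximum of $f_{\bO}$ is attained at a partition. By (H3), $\tilde h(u,1-u)$ is non-decreasing in $u$, so $\bO$ is optimal. Its value is $n\,h(1-\eta,\eta)$, which lies in $[(1-\eta)n,\,n]$. In particular, the modular share is at least $\theta$.

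Now choose $\bO$ uniformly among all partitions. Call a $k$-set $\bS$ \emph{typical} if $c(\bS)\le|\bS|/k+\eta n$. For typical $\bS$, property (H1) gives $f_{\bO}(\bS)=nG(|\bS|/n)$. For fixed $\bS$, the variable $c(\bS)$ is binomial with parameters $|\bS|$ and $1/k$. By Hoeffding's inequality, $\bS$ fails to be typical with probability at most $e^{-2\eta^2n}$.

Suppose that the algorithm makes at most $Q$ queries. Fix its random choices, and run it on the function $nG(|\bS|/n)$. Its queries and its output do not depend on $\bO$. Except with probability at most $(Q+1)e^{-2\eta^2n}$, all of them are typical. In that event the run on $f_{\bO}$ is identical, and its output has value at most $nG(1)$. Averaging over $\bO$ and the random choices gives
\[(G(1)+\epsilon)(1-\eta)\le G(1)+(Q+1)e^{-2\eta^2n}.\]
The left-hand side is at least $G(1)+\epsilon/2$, which proves the bound on $Q$.
\end{proof}

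We now combine the two sides. Optimality is understood up to an arbitrarily small additive constant, among algorithms that make polynomially many value queries for each fixed $k$.

\begin{corollary}\label{cor:tight}
\begin{itemize}
\item[(a)] The constant $\alpha=(5-\sqrt5)/10$ is the largest constant for which Theorem \ref{thm:matroid}(a) holds for all $k$.
\item[(b)] For each $\theta\in[0,1]$, the best ratio valid for all $k$ on instances of modular share at least $\theta$ is $\Phi(\theta)$. This holds for monotone functions under a matroid constraint, and for arbitrary functions without constraints. For $\theta\ge1/\varphi$, it also holds for arbitrary functions under a matroid constraint.
\item[(c)] For each fixed $k\ge2$, the best ratio for unconstrained monotone instances of modular share at least $\theta$ is
\[\frac{k}{2k-1}+\Theta\big(\theta^{(2k-1)/(k-1)}\big)\qquad\text{as }\theta\to0 .\]
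\item[(d)] For each fixed $k\ge3$ and each $\theta\in[b,1)$, supplying $\xi$ strictly increases the best ratio.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem \ref{thm:matroid}(a) with a constant $a\le1$ gives the ratio $\theta+a(1-\theta)-\epsilon$. For $\theta\in[b,1)$, Theorem \ref{thm:hard} and \eqref{eq:closed} force $a\le\alpha_k$. Since $\alpha_k\to\alpha$, part (a) follows.

By \eqref{eq:family}, $\Phi_{1-1/k,\alpha_k}=\Phi+O(1/k)$ uniformly on $[0,1]$. Together with Theorems \ref{thm:matroid}, \ref{thm:free} and \ref{thm:hard}, this proves (b) for $0<\theta<1$. The case $\theta=0$ follows by continuity, because the classes of instances are nested. The case $\theta=1$ needs no lower bound.

For (c), the best ratio lies between $\Phi_{1-1/k,\alpha}$ and $\Phi_{1-1/k,\alpha_k}$, and both have the stated form by \eqref{eq:closed}. Part (d) follows from Remark \ref{rem:known}, because $\alpha_k<1/2$ for $k\ge3$.
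\end{proof}

Table \ref{tab} evaluates the bounds for unconstrained monotone maximization at $\theta=1/2$.

\begin{table}[htb]
\centering\small
\caption{The constants $\alpha_k$ and the approximation ratios at modular share $\theta=1/2$, rounded to three decimals.}\label{tab}
\begin{tabular}{l||c|c|c|c|c}
\hline
$k$&2&3&4&10&$\infty$\\\hline
$\alpha_k$&0.500&0.388&0.352&0.302&0.276\\\hline
Guarantee $k/(2k-1)$ of \cite{ITY}&0.667&0.600&0.571&0.526&0.500\\
Guarantee of Theorem \ref{thm:free}&0.713&0.680&0.668&0.653&0.646\\
Barrier of Theorem \ref{thm:hard}&0.750&0.699&0.682&0.659&0.646\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sect:conc}
The modular part of a $k$-submodular function cannot be computed with polynomially many queries, yet it can be collected in full. The price is paid on the monotone remainder, where the best factor valid for all $k$ is $(5-\sqrt5)/10$, compared with the factor $1/2$ available when $\xi$ is known. The golden ratio comes from a single inequality for separately concave functions on a triangle.

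Two questions remain open. First, for fixed $k$ we have only shown that the best constant lies in $[\alpha,\alpha_k]$. The proof of Theorem \ref{thm:free} shows that attaining $\alpha_k$ would make Theorem \ref{thm:hard} tight for every $\theta$ in the unconstrained monotone case. Second, we have not determined the best ratio for non-monotone functions under a matroid constraint when $\theta<1/\varphi$. At $\theta=0$, this is closely related to the problem studied in \cite{CCG,Agg,WWY}.

\begin{thebibliography}{99}
\small
\bibitem{Agg} V. Aggarwal. Geometry-dependent approximation for non-monotone $k$-submodular maximization. arXiv:2610.04049, 2026.
\bibitem{CCPV} G. C\u{a}linescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.
\bibitem{CVZ} C. Chekuri, J. Vondr\'ak and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. \emph{FOCS}, 2010.
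\bibitem{Chen} S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.
\bibitem{CCG} S. Chen, S. Chen, S. Gao, Z. Jiang, C. Wang and W. Yang. Breaking the 1/3 barrier for constrained $k$-submodular maximization: A proportional top-2 randomized framework. arXiv:2609.15677v2, 2026.
\bibitem{FMV} U. Feige, V. S. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. \emph{SIAM Journal on Computing}, 40(4), 2011.
\bibitem{FW} Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2), 2014.
\bibitem{HK} A. Huber and V. Kolmogorov. Towards minimizing $k$-submodular functions. \emph{ISCO}, 2012.
\bibitem{ITY} S. Iwata, S. Tanigawa and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. \emph{SODA}, 2016.
\bibitem{MO} T. Matsuoka and N. Ohsaka. Maximization of monotone $k$-submodular functions with bounded curvature and non-$k$-submodular functions. \emph{ACML}, PMLR 157, 2021.
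\bibitem{NW} G. L. Nemhauser and L. A. Wolsey. \emph{Integer and Combinatorial Optimization}. Wiley, 1988.
\bibitem{OY} N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. \emph{NIPS}, 2015.
\bibitem{Sak} S. Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. \emph{Discrete Optimization}, 23, 2017.
\bibitem{SVW} M. Sviridenko, J. Vondr\'ak and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. \emph{Mathematics of Operations Research}, 42(4), 2017.
\bibitem{WWY} Z. Wang, Y. Wang and W. Yang. An analytic 0.48-approximation for non-monotone $k$-submodular maximization under a matroid constraint. arXiv:2610.20140, 2026.
\bibitem{WZ} J. Ward and S. \v{Z}ivn\'y. Maximizing $k$-submodular functions and beyond. \emph{ACM Transactions on Algorithms}, 12(4), 2016.
\bibitem{YK} Q. Yu and S. K\"u\c{c}\"ukyavuz. An exact cutting plane method for $k$-submodular function maximization. \emph{Discrete Optimization}, 42, 2021. arXiv:2008.00988.
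\bibitem{ZDC} Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. \emph{ICML}, 2022.
\bibitem{ZHW} H. Zhou, L. Huang and B. Wang. Improved approximation algorithms for $k$-submodular maximization via multilinear extension. \emph{ICLR}, 2025. See also arXiv:2107.07103.
\end{thebibliography}

\end{document}
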